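\documentclass{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{Exponential Width Bounds for One-Hidden-Layer Anchors of
Neural Lyapunov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

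\begin{abstract}
Anchored neural Lyapunov functions multiply a homogeneous anchor
$\norm{x}^p\exp N(x/\norm{x})$, where $N$ has one hidden layer, by a neural
correction. They are universal for systems with an asymptotically stable
homogeneous leading part. We show that this universality cannot be achieved
with polynomial width. For explicit cubic fields in arbitrarily large
dimensions $n$, with coefficients and inverse stability margin polynomial in
$n$, the least anchor width that certifies even local stability is
$n^{\Theta(n)}$. The lower bound allows all continuous activations, all
weights, and all continuous corrections. Other monotone output maps also
require exponential width unless a condition number is doubly exponential.
For explicit quintic fields with a quartic sum-of-squares Lyapunov function,
the least width is $n^{(1/2+o(1))n}$, although $O(n^2)$ neurons suffice at the
same depth once the exponential that enforces positivity is removed.
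\end{abstract}

\begin{IEEEkeywords}
Lyapunov functions, neural networks, homogeneous systems, lower bounds,
curse of dimensionality.
\end{IEEEkeywords}

\section{Introduction}

A main reason to represent Lyapunov functions by neural networks is the hope
of avoiding the exponential cost of a grid \cite{Gruene2021}. Near an
equilibrium with zero linearization, however, there is no quadratic
certificate from linear theory on which a network can build. If the leading
homogeneous part of the field is asymptotically stable, a homogeneous Lyapunov
function exists \cite{Rosier1992} and can be chosen neural
\cite{FitzsimmonsLiu2024}. Liu \cite{Liu2026} uses such a function as an
\emph{anchor}. His anchor has one hidden layer followed by an exponential, so
it is positive for all parameters. He proves that a valid anchor of this form
always exists, and that its products with neural corrections certify every
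compact part of the domain of attraction. These theorems give no bound on the
width. We ask whether they can hold with polynomial width, at least for
well-conditioned polynomial systems of low degree.

The closest lower bounds concern algebraic certificates. For stable planar
cubic homogeneous fields, the degrees of polynomial and rational Lyapunov
functions are unbounded \cite{AhmadiParrilo2013,AhmadiElKhadir2020}, and a
polynomial one need not exist \cite{LiuFitzsimmons2026}. Zhao, Zhao, and Gan
\cite{ZhaoEtAl2026} prove that, in certain fixed dimensions, the degree needed
on a ball can be exponential in the Lipschitz-to-decay ratio. Without a
promised margin, stability of cubic homogeneous fields is undecidable in high
dimension \cite{ShevchenkoEtAl2026}. A degree bound does not give a width
bound, since a single neuron need not have finite degree. In approximation
theory, shallow networks are known to need large width for smoothness classes
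\cite{Maiorov1999} and for specific targets
\cite{EldanShamir2016,Daniely2017,Safran2026}. A Lyapunov inequality does not
prescribe a target, so here every possible certificate must be excluded.

We answer the question negatively, with three results. First, we give a cubic
field with bounded overshoot for which the logarithm of the least anchor width
is determined up to a constant factor (Theorem~\ref{thm:cubic}). No correction
network, however deep, lowers this width. Together with a quantitative form of
Liu's universality result, this gives the worst-case width
$\kappa^{\Theta(n)}$ in terms of a condition number $\kappa\ge(35n)^8$
(Corollary~\ref{cor:sharp}). Second, the same field defeats every monotone
output map unless the network is extremely ill conditioned
(Theorem~\ref{thm:link}). Third, for a quintic field the exponential output
map alone raises the width from $O(n^2)$ to $n^{(1/2+o(1))n}$
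(Theorem~\ref{thm:quintic}). Degree three is the first polynomial degree in
which a neural anchor is needed: linear fields have quadratic anchors, and
homogeneous polynomial fields of even degree are never asymptotically stable.

Several ingredients come from earlier work. Weakly damping a center to
constrain its Lyapunov functions is the method of
\cite{AhmadiParrilo2013,AhmadiElKhadir2020}, which build on
\cite{BacciottiRosier2005}. Comparing a certificate along opposite
reachability relations is central to \cite{ZhaoEtAl2026}. Letting the
logarithmic radius integrate an output of a spherical flow is used in
\cite{Korda2026,ShevchenkoEtAl2026}. The harmonic analysis of inner-product
functions on two spheres follows Daniely \cite{Daniely2017}, with a rank
estimate in place of his bound on the weights. Our contribution is to
construct low-degree fields that force such a function into \emph{every}
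homogeneous Lyapunov function, and to derive the resulting width bounds.

\section{Problem Formulation and Preliminaries}
\label{sec:setting}

Norms are Euclidean or induced, $\Sph^{n-1}$ is the unit sphere of $\R^n$,
and $\Lie_fV=DV\,f$. We identify $\CC^k$ with $\R^{2k}$ and write $x=ru$ with
$r=\norm{x}$ and $u\in\Sph^{n-1}$. An \emph{anchor} is a continuous, positive
definite function that is homogeneous of some degree $p>1$. An
\emph{exponential anchor of width $m$} has the form
\begin{equation}
 V(ru)=r^pe^{N(u)},\qquad N(u)=\sum_{j=1}^m\sigma_j(a_j^\top u),
 \label{eq:anchor}
\end{equation}
with $a_j\in\R^n$ and continuous $\sigma_j:\R\to\R$. It is a \emph{tanh
anchor} if $\sigma_j(t)=c_j\tanh(t+b_j)$ for all $j$. Tanh anchors are those
of \cite[Proposition~4]{Liu2026}.

Let $f_d$ be a locally Lipschitz, $d$-homogeneous field with a globally
asymptotically stable origin. We call an anchor $V$ \emph{admissible} for
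$f_d$ if there are a $C^1$ field $f=f_d+o(\norm{x}^d)$ and a continuous
function $G$ such that $Ve^G$ is nonincreasing along the solutions of
$\dot x=f(x)$ in some neighborhood of the origin. We call $V$ \emph{strict}
if it is $C^1$ and $\Lie_{f_d}V<0$ away from the origin. Strict anchors are
admissible. Our lower bounds hold for admissible anchors. Our upper bounds
produce strict ones that are smooth away from the origin, as the semiglobal
theorem \cite[Theorem~10]{Liu2026} requires.

\begin{lemma}[Removal of the correction]
\label{lem:scaling}
An admissible anchor for $f_d$ is nonincreasing along every solution of
$\dot x=f_d(x)$.
\end{lemma}

\begin{proof}
Let $y:[0,t_1]\to\R^n$ be a solution. The fields
$\varepsilon^{-d}f(\varepsilon\,\cdot)$ converge to $f_d$ uniformly on compact
sets as $\varepsilon\downarrow0$. By Gronwall's inequality, their solutions
$y_\varepsilon$ from $y(0)$ converge to $y$ uniformly on $[0,t_1]$. Up to a
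change of time, $\varepsilon y_\varepsilon$ solves $\dot x=f(x)$. For small
$\varepsilon$, admissibility and homogeneity therefore give
\[
 V(y_\varepsilon(t_1))e^{G(\varepsilon y_\varepsilon(t_1))}
 \le V(y(0))e^{G(\varepsilon y(0))}.
\]
In the limit, $V(y(t_1))\le V(y(0))$.
\end{proof}

Throughout, $\E$ denotes the mean over independent uniform
$\xi,\eta\in\Sph^{k-1}$, and $\omega=\xi^\top\eta$.

\begin{lemma}[Correlation with an oscillating kernel]
\label{lem:correlation}
Let $k\ge4$ be even, let $\lambda>0$, and let
$R(\xi,\eta)=\sum_{j=1}^m g_j(a_j^\top\xi,b_j^\top\eta)$ with continuous
$g_j:\R^2\to\CC$. Then
\[
 \bigl|\E[Re^{i\lambda\omega}]\bigr|^2
 \le m\,(k/\lambda)^{k-2}\,\E|R|^2 .
\]
\end{lemma}

\begin{proof}
After changing $g_j$, we may take $a_j,b_j$ to be unit vectors. Let
$(Y_{\ell\alpha})_\alpha$ be a real orthonormal basis of the spherical
harmonics of degree $\ell$. Let $R_\ell$ be the matrix with entries
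$\E[R\,Y_{\ell\alpha}(\xi)Y_{\ell\beta}(\eta)]$. Bessel's inequality gives
$\sum_\ell\norm{R_\ell}_{\mathrm F}^2\le\E|R|^2$ for the Frobenius norms.

By the Funk--Hecke formula \cite[Ch.~1]{DaiXu2013}, applied in each variable,
the $j$th term of $R$ contributes a scalar multiple of the matrix
$(Y_{\ell\alpha}(a_j)Y_{\ell\beta}(b_j))_{\alpha\beta}$. Hence $R_\ell$ has
rank at most $m$, and $|\tr R_\ell|\le\sqrt m\,\norm{R_\ell}_{\mathrm F}$.

Put $\nu=k/2-1$. The plane wave expansion \cite[(10.23.9)]{DLMF} and the
addition theorem give
\[
 e^{i\lambda\omega}=\nu!\Bigl(\frac2\lambda\Bigr)^{\nu}
 \sum_{\ell,\alpha} i^\ell J_{\ell+\nu}(\lambda)
 Y_{\ell\alpha}(\xi)Y_{\ell\alpha}(\eta),
\]
where $J_j$ is the Bessel function. Thus
\[
 \E[Re^{i\lambda\omega}]=\nu!\Bigl(\frac2\lambda\Bigr)^{\nu}
 \sum_\ell i^\ell J_{\ell+\nu}(\lambda)\tr R_\ell .
\]
Now apply the Cauchy--Schwarz inequality, the identity
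$\sum_{j\in\mathbb Z}J_j(\lambda)^2=1$, and the bound $2^\nu\nu!\le k^\nu$.
\end{proof}

The upper bounds use a classical construction \cite{Mhaskar1996}.

\begin{lemma}[Tanh approximation of polynomials]
\label{lem:poly}
A real polynomial of degree at most $\ell$ in $s$ variables is a limit, in
$C^1$ on compact sets, of one-hidden-layer tanh networks of width
$\binom{s+\ell}{s}\le(e(s+\ell)/s)^s$.
\end{lemma}

\begin{proof}
Choose $b$ with $\tanh^{(j)}(b)\ne0$ for $0\le j\le\ell$. The monomial
$x^\alpha$ is a multiple of $\partial_a^\alpha\tanh(a^\top x+b)|_{a=0}$.
Forward difference quotients of step $\varepsilon$ converge to this derivative
in $C^1$ on compact sets. They use only the neurons
$\tanh(\varepsilon\beta^\top x+b)$ with multi-indices $|\beta|\le\ell$.
\end{proof}

If $V=r^pe^{F(u)}$ and $\widehat V=r^pe^{N(u)}$ with $F,N\in C^1$, then on the
unit sphere
\begin{equation}
 \Lie_{f_d}\log(\widehat V/V)=D(N-F)(u)\,(I-uu^\top)f_d(u).
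 \label{eq:perturb}
\end{equation}
For a continuous function $g$ on a sphere, let $S_\ell g(u)$ be the mean of
$g(u')$ when $u'$ has density proportional to $(1+u^\top u')^\ell$. Then
$S_\ell g$ is a polynomial of degree at most $\ell$, and $S_\ell$ commutes
with orthogonal maps.

\begin{proposition}[Quantitative universality]
\label{prop:upper}
Let $n\ge2$ and $V=r^pe^{F(u)}$, where $F\in C^2(\R^n)$ and
$\sup\norm{DF}+\sup\norm{D^2F}\le L$ over the unit ball. Suppose that
$\norm{f_d}\le M$ and $\Lie_{f_d}\log V\le-\mu<0$ on $\Sph^{n-1}$. If
$\kappa\ge\max\{1,LM/\mu\}$, then $f_d$ has a strict tanh anchor of width at
most $(8\kappa)^{2n}$.
\end{proposition}

\begin{proof}
Let $y$ be a unit tangent vector at $u$, and put $\Omega=yu^\top-uy^\top$. The
function $g(x)=DF(x)\Omega x$ is $L$-Lipschitz on the unit ball, and
$g(u)=DF(u)y$. Since $S_\ell$ commutes with the rotations $e^{t\Omega}$, we
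have $D(S_\ell F)(u)y=S_\ell g(u)$.

The variable $\norm{u'-u}^2/4$ has the beta distribution with parameters
$(n-1)/2$ and $\ell+(n-1)/2$. So the mean of $\norm{u'-u}^2$ is at most
$2n/\ell$. With $\ell=\lceil18n\kappa^2\rceil$,
\[
 |D(S_\ell F-F)(u)y|\le L\sqrt{2n/\ell}\le\mu/(3M).
\]
By \eqref{eq:perturb}, every sufficiently accurate $C^1$ approximation $N$ of
$S_\ell F$ gives a strict anchor. Lemma~\ref{lem:poly} supplies one of width at
most $(20e\kappa^2)^n\le(8\kappa)^{2n}$.
\end{proof}

Both of our vector fields depend on two parameters, restricted as follows in
the rest of the paper.

\begin{assumption}[Parameter range]
\label{ass:parameters}
The integer $k\ge10$ is even, and $\lambda\ge(40k)^2$.
\end{assumption}

In particular, $\sqrt\lambda\ge400$ and $(\lambda/k)^2\ge1600\lambda$. For
$z\in\CC^k$ we write $\zeta=\sum_{j=1}^kz_j^2$.

\section{A Cubic Vector Field with Rigid Homogeneous Lyapunov Functions}
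\label{sec:field}

In this section, we construct a field whose angular motion is periodic. The
radial change over half a period oscillates rapidly with the initial
direction, and the next half period almost cancels it. A homogeneous Lyapunov
function must then reproduce this oscillation.

Let $n=2k+4$ and $x=(z,v,w)\in\CC^k\times\CC\times\CC$. Put
$h(x)=\im v\,\re w$ and
\begin{equation}
 \begin{aligned}
 f_3(x)={}&\bigl(i\norm{x}^2z,\ i\norm{x}^2v,\ 2i\lambda(\re\zeta)w\bigr)\\
 &+\bigl(h(x)-\lambda^{-1}\norm{x}^2\bigr)x .
 \end{aligned}
 \label{eq:cubic}
\end{equation}
This is a real homogeneous cubic field, and its first term is orthogonal to
$x$. In the time $\tau$ defined by $d\tau=r^2dt$, the radius satisfies
\begin{equation}
 \frac{d}{d\tau}\log r=h(u)-\frac1\lambda,                 \label{eq:radial}
\end{equation}
and the direction follows the flow
\begin{equation}
 \begin{aligned}
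 \Phi_\tau(z,v,w)&=(e^{i\tau}z,\ e^{i\tau}v,\ e^{i\lambda\vartheta_\tau}w),\\
 \vartheta_\tau&=\im[(e^{2i\tau}-1)\zeta].
 \end{aligned}
 \label{eq:flow}
\end{equation}
Indeed, $d\vartheta_\tau/d\tau=2\re(e^{2i\tau}\zeta)$. By \eqref{eq:radial},
every $\tau\ge0$ is reached in finite time. The half-period map is the
involution $T(z,v,w)=\Phi_\pi(z,v,w)=(-z,-v,w)$. Using formula \eqref{eq:flow}
on all of $\R^n$, define the smooth function
\begin{equation}
 F(x)=\int_0^\pi h(\Phi_\tau x)\,d\tau .                    \label{eq:F}
\end{equation}

\begin{lemma}[Stability and rigidity]
\label{lem:rigid}
The function $V_*(ru)=r^2e^{F(u)}$ satisfies
\[
 e^{-1}r^2\le V_*\le er^2,\qquad
 \Lie_{f_3}V_*=-\frac2\lambda r^2V_* .
\]
Hence the origin is globally asymptotically stable, with
$\norm{x(t)}\le e\norm{x(0)}$ for $t\ge0$. Every admissible anchor $V$ of
degree $p$ satisfies, on $\Sph^{n-1}$,
\begin{equation}
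 \left|\frac{\log V(u)-\log V(Tu)}{p}-F(u)\right|\le\frac\pi\lambda .
 \label{eq:rigid}
\end{equation}
\end{lemma}

\begin{proof}
On the sphere, $|F|\le2|v||w|\le1$. Since $h\circ T=-h$, we have
$F\circ T=-F$ and $\frac{d}{d\tau}F(\Phi_\tau u)=-2h(\Phi_\tau u)$. Together
with \eqref{eq:radial}, this gives $\frac{d}{d\tau}\log V_*=-2/\lambda$.

The solution from $u$ reaches $e^{F(u)-\pi/\lambda}Tu$ at $\tau=\pi$. By
Lemma~\ref{lem:scaling},
\[
 \log V(Tu)+p\bigl(F(u)-\pi/\lambda\bigr)\le\log V(u).
\]
The same inequality at $Tu$ gives the other half of \eqref{eq:rigid}.
\end{proof}

We now evaluate $F$ at the unit vectors
\[
 u_\theta(\xi,\eta)=\tfrac12(\xi+i\eta,\ 1,\ e^{i\theta}),
 \qquad \xi,\eta\in\Sph^{k-1}.
\]
Here $\zeta=i\omega/2$ and $\vartheta_\tau=-\omega\sin^2\tau$. The integrand in
\eqref{eq:F} is $\frac14\sin\tau\cos(\theta-\lambda\omega\sin^2\tau)$. Writing
$\varphi(y)=\int_0^1e^{iyt^2}dt$ and substituting $t=\cos\tau$, we obtain
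\begin{equation}
 \begin{aligned}
 F(u_\theta)&=\frac12\int_0^1
   \cos\bigl(\theta-\lambda\omega(1-t^2)\bigr)\,dt\\
 &=\frac12\re\bigl[e^{i(\theta-\lambda\omega)}\varphi(\lambda\omega)\bigr].
 \end{aligned}
 \label{eq:slice}
\end{equation}

\begin{lemma}[Fresnel estimates]
\label{lem:fresnel}
For $|y|\le\lambda$, we have $\re\varphi(y)\ge1/(8\sqrt\lambda)$. For $y>0$,
\[
 \bigl|\varphi(y)-\tfrac12\sqrt{\pi/y}\,e^{i\pi/4}\bigr|\le1/y .
\]
\end{lemma}

\begin{proof}
The function $\re\varphi$ is even, and $\re\varphi(y)\ge1-y^2/10>3/4$ for
$|y|\le\pi/2$. For $y\ge\pi/2$, split the next integral at $\pi/2$ and apply
the second mean value theorem to the second part:
\[
 \sqrt y\,\re\varphi(y)=\int_0^y\frac{\cos t}{2\sqrt t}\,dt
 \ge\frac34\sqrt{\frac\pi2}-\sqrt{\frac2\pi}>\frac18 .
\]
For the second claim,
$\int_0^\infty e^{iyt^2}dt=\frac12\sqrt{\pi/y}\,e^{i\pi/4}$, and one
integration by parts bounds the integral over $[1,\infty)$ by $1/y$.
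\end{proof}

\section{Width of Anchored Neural Architectures}
\label{sec:width}

We first treat the architecture of \cite{Liu2026} and then replace its
exponential by other output maps.

\begin{theorem}[Anchor width for the cubic field]
\label{thm:cubic}
Under Assumption~\ref{ass:parameters}, the field \eqref{eq:cubic} has the
following properties.
\begin{enumerate}
\item Every admissible exponential anchor has width at least
$(\lambda/k)^{k-4}$.
\item There is a strict tanh anchor of width at most $(24\lambda/k)^{2k+4}$.
\item There is a strict anchor $r^2e^{N(u)}$ in which $N$ is a tanh network
with two hidden layers and $O(\lambda^6)$ neurons, with an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Let \eqref{eq:anchor} be admissible. Put $\Delta=N-N\circ T$ and
\[
 R(\xi,\eta)=\frac2p\bigl[\Delta(u_0)-i\Delta(u_{\pi/2})\bigr].
\]
At the four points $u_0,u_{\pi/2},Tu_0,Tu_{\pi/2}$, the argument of a given
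neuron is a constant plus or minus one fixed form $a^\top\xi+b^\top\eta$. Thus
$R$ has $m$ terms in the sense of Lemma~\ref{lem:correlation}. By
\eqref{eq:rigid} and \eqref{eq:slice},
\[
 |R-e^{-i\lambda\omega}\varphi(\lambda\omega)|
 \le\frac{2\sqrt2\,\pi}{\lambda}\le\frac1{40\sqrt\lambda}.
\]
Hence $|R|\le2$, and Lemma~\ref{lem:fresnel} gives
$\re\E[Re^{i\lambda\omega}]\ge1/(10\sqrt\lambda)$. By
Lemma~\ref{lem:correlation},
\[
 m\ge\frac{(\lambda/k)^{k-2}}{400\lambda}\ge(\lambda/k)^{k-4}.
\]

2) Let $\ell=\lceil8\lambda\rceil$. Define $F_\ell$ by replacing
$e^{i\lambda\vartheta_\tau}$ in \eqref{eq:F} by its Taylor polynomial of degree
$\ell$ in $\lambda\vartheta_\tau$. On the unit ball, $|\vartheta_\tau|\le2$ and
$\norm{D\vartheta_\tau}\le4$. For $|y|\le2\lambda$, the Taylor remainder of
$e^{iy}$ and its derivative are bounded by
$(2\lambda)^\ell/\ell!\le(e/4)^\ell\le e^{-3\lambda}$. Therefore
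\[
 \norm{D(F-F_\ell)}\le\pi(2+4\lambda)e^{-3\lambda}<1/(3\lambda^2)
\]
on the ball. On the sphere, $\norm{f_3}\le3\lambda$ and
$\Lie_{f_3}\log V_*=-2/\lambda$. By \eqref{eq:perturb}, every sufficiently
accurate $C^1$ approximation $N$ of $F_\ell$ makes $r^2e^{N(u)}$ strict. The
degree of $F_\ell$ is at most $2\ell+2$. Lemma~\ref{lem:poly} gives width at
most $(17e\lambda/n)^n\le(24\lambda/k)^n$.

3) The function $F_\ell$ is also a polynomial of degree at most $\ell+2$ in
the six real coordinates of $(\zeta,v,w)$. Apply Lemma~\ref{lem:poly} to each
$\re z_j^2$, each $\im z_j^2$, and each coordinate of $v$ and $w$. This gives a
first layer of width $12k+8$. Apply it to the outer polynomial to get a second
layer of width $\binom{\ell+8}{6}$. The compositions converge to $F_\ell$ in
$C^1$ on the ball.
\end{proof}

\begin{corollary}[Worst-case order of the width]
\label{cor:sharp}
Let $n\ge24$ be divisible by four, and let $\kappa\ge(35n)^8$. Over the fields
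that satisfy the hypotheses of Proposition~\ref{prop:upper} with this
$\kappa$, the worst-case least width of a strict tanh anchor lies between
$\kappa^{(n-12)/16}$ and $(8\kappa)^{2n}$.
\end{corollary}

\begin{proof}
Take $k=(n-4)/2$ and $\lambda=\kappa^{1/4}/3$, which satisfy
Assumption~\ref{ass:parameters}. Since $\norm{D^2\vartheta_\tau}\le4$, the
first two derivatives of the integrand in \eqref{eq:F} are bounded on the unit
ball by $2+4\lambda$ and $2+20\lambda+16\lambda^2$. For $f_3$ and $V_*$ we may
thus take $L=54\lambda^2$, $M=3\lambda$, and $\mu=2/\lambda$, so that
$LM/\mu=\kappa$. Finally, $\lambda/k\ge\sqrt{3\lambda}=\kappa^{1/8}$. Apply
Theorem~\ref{thm:cubic} and Proposition~\ref{prop:upper}.
\end{proof}

The lower bound above uses the fact that $\log V$ is a sum of neurons on the
sphere. For another output map, we use only the sign of $N-N\circ T$ and a
possibly very small margin. We also allow each term to be an arbitrary
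subnetwork acting on $s$ linear features.

\begin{theorem}[General monotone output maps]
\label{thm:link}
Under Assumption~\ref{ass:parameters}, let
\[
 V(ru)=r^p\psi(N(u)),\qquad N(u)=\sum_{j=1}^mg_j(B_ju),
\]
be an admissible anchor for $f_3$, with $B_j\in\R^{s\times n}$ and continuous
$g_j:\R^s\to\R$. Suppose that, on the interval $N(\Sph^{n-1})$, the function
$\psi$ is positive and nondecreasing and $\log\psi$ is $L_\psi$-Lipschitz. Put
$K=L_\psi(\max N-\min N)$, with extrema over $\Sph^{n-1}$. Then
\[
 m\,\bigl[\lambda^5\log(2+K)\bigr]^s
 \ge\bigl(\sqrt\lambda/40\bigr)^{(k-5)/2}.
\]
\end{theorem}

Appendix~\ref{app:link} contains the proof.

\begin{remark}
For the linear output $\psi(y)=y$, we may take $K=\max V/\min V-1$ over the
sphere. If $V$ is $C^1$, then $\log(2+K)\le1+\pi M_q$, where $M_q$ bounds
$\norm{D\log V}$ on the sphere. This is the constant $M_q$ of the verification
conditions in \cite[Proposition~11]{Liu2026}. For fixed $s$ and
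$\lambda=(40k)^2$, either $m$ or $M_q$ is therefore $n^{\Omega(n)}$. The
positive output $\varepsilon+\norm{C\tanh(Au+b)}^2$ with $m_0$ neurons is
covered by $s=2$ and $m=m_0^2$.
\end{remark}

\section{The Cost of Positivity by Construction}
\label{sec:positivity}

We next show that the exponential output map can be the sole cause of large
width. On $\CC^k=\R^{2k}$, put $\mu=1/(100\lambda)$ and
\begin{equation}
 \begin{aligned}
 V_4(z)&=\norm{z}^4+\lambda^2(\im\zeta)^2,\\
 f_5(z)&=\bigl[(i-\mu)V_4(z)-\lambda^2\re\zeta\,\im\zeta\bigr]z .
 \end{aligned}
 \label{eq:quintic}
\end{equation}
The derivatives of $V_4$ in the directions $z$ and $iz$ are $4V_4$ and
$4\lambda^2\re\zeta\,\im\zeta$. Consequently,
\begin{equation}
 \Lie_{f_5}V_4=-4\mu V_4^2 .                                \label{eq:sos}
\end{equation}
The origin is thus globally asymptotically stable, and both $V_4$ and
$-\Lie_{f_5}V_4$ are sums of squares.

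\begin{theorem}[Separation at equal depth]
\label{thm:quintic}
Under Assumption~\ref{ass:parameters}, the field \eqref{eq:quintic} has the
following properties.
\begin{enumerate}
\item There is a strict anchor $r^4N(u)$ in which $N$ is a one-hidden-layer
tanh network of width at most $70k^2$.
\item Every admissible exponential anchor has width at least
$(\lambda/k)^{k-8}$.
\item There is a strict tanh anchor of the form \eqref{eq:anchor} with width
at most $(25\lambda\log(\lambda)/k)^k$.
\end{enumerate}
In particular, the least width of an admissible exponential anchor is
$(\lambda/k)^{(1+o(1))k}$ as $k\to\infty$, uniformly in $\lambda\ge(40k)^2$.
\end{theorem}

The proof is in Appendix~\ref{app:quintic}. A linear output has to represent
the polynomial $1+\lambda^2\omega^2$, whereas an exponential output has to
represent its logarithm, which has a narrow dip at $\omega=0$.

\section{Examples}
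\label{sec:examples}

In both examples, $\lambda=(40k)^2$.

\begin{example}[Cubic field]
The field $f_3$ has rational coefficients of size $O(n^2)$, overshoot at most
$e$, and margin $2/\lambda$ of order $n^{-2}$. Its least tanh anchor width is
$n^{\Theta(n)}$, while two hidden layers need $O(n^{12})$ neurons. For $n=24$,
the lower bound is $16000^6>10^{25}$. For the output maps of
Theorem~\ref{thm:link} with $s=1$, we get $m\log(2+K)\ge n^{\Omega(n)}$.
\end{example}

\begin{example}[Quintic field]
With $n=2k$, the least tanh anchor width for $f_5$ is $n^{(1/2+o(1))n}$. For
$n=40$, a linear output needs at most $28000$ neurons, and an exponential
output needs at least $32000^{12}>10^{54}$.
\end{example}

\section{Conclusion}

The universality theorems of \cite{Liu2026} cannot be strengthened to give
polynomial width, even for cubic fields with bounded overshoot and polynomial
conditioning. The obstruction lies in the one-hidden-layer anchor and is
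present on every neighborhood of the equilibrium. Enforcing positivity through
an exponential can by itself make an easy stability problem require
exponential width. Our lower bounds concern anchors with Euclidean
normalization in the given coordinates, and a second hidden layer in the
anchor removes the obstruction for the cubic example. We leave open whether the
dependence on $K$ in Theorem~\ref{thm:link} is necessary.

\appendices

\section{Proof of Theorem~\ref{thm:link}}
\label{app:link}

We use Forster's sign-rank bound \cite{Forster2002} in the form of
\cite{ForsterEtAl2001}: if a real $q\times q$ matrix $A$ has no zero entry,
then every real matrix with the same entrywise signs has rank at least
$q\min_{a,b}|A_{ab}|/\norm{A}$.

\begin{proof}
\emph{A matrix of large sign rank.}
Choose an odd integer $Q\in[\sqrt\lambda/40,\sqrt\lambda/20]$. For
$a,b\in\{0,\dots,Q-1\}^{k-3}$, put $A_{ab}=\cos(2\pi a^\top b/Q)$, and let
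$\epsilon_{ab}$ be its sign. Since $Q$ is odd,
$|A_{ab}|\ge\sin(\pi/(2Q))\ge1/Q$. Since $A$ is the real part of a discrete
Fourier matrix, $\norm{A}\le Q^{(k-3)/2}$. Every matrix with signs
$\epsilon_{ab}$ thus has rank at least $Q^{(k-5)/2}$.

\emph{The anchor realizes these signs.}
Let $\alpha=\sqrt{2\pi/(\lambda Q)}$. Then
$\alpha^2\norm{a}^2\le2\pi kQ/\lambda<1/2$. With
$c_a=(1/2-\alpha^2\norm{a}^2)^{1/2}$, define the unit vectors
\[
 \xi_a=(\alpha a,2^{-1/2},c_a,0),\quad
 \eta_b=(\alpha b,2^{-1/2},0,c_b).
\]
Their inner product $\omega$ lies in $[1/2,1]$ and satisfies
$\lambda\omega=\lambda/2+2\pi a^\top b/Q$. Fix $\theta=\lambda/2-\pi/4$. By
\eqref{eq:slice} and Lemma~\ref{lem:fresnel},
\[
 \epsilon_{ab}F(u_\theta(\xi_a,\eta_b))
 \ge\frac{\sqrt\pi}{4Q\sqrt\lambda}-\frac1\lambda
 \ge\frac{5\sqrt\pi-1}{\lambda}.
\]
The expression \eqref{eq:slice} is $(\lambda/2)$-Lipschitz in $\omega$. Moving
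each of $\xi,\eta$ by at most $\gamma=2/\lambda^2$ therefore changes it by at
most $2/\lambda$. Define
\[
 R(\xi,\eta)=L_\psi\bigl[N(u_\theta)-N(Tu_\theta)\bigr],
\]
so that $|R|\le K$ everywhere. We have $5\sqrt\pi-3-\pi>2$ and $p>1$. By
\eqref{eq:rigid} and the assumptions on $\psi$,
\begin{equation}
 \epsilon_{ab}R(\xi,\eta)\ge2/\lambda                       \label{eq:sign}
\end{equation}
whenever $\norm{\xi-\xi_a}\le\gamma$ and $\norm{\eta-\eta_b}\le\gamma$.

\emph{Smoothing preserves the signs.}
Let $\ell=\lfloor\lambda^5\log(2+K)\rfloor-1$. Let $\widetilde R$ be obtained
by applying $S_\ell$ to $R$ in both variables. The density defining $S_\ell$
is proportional to $(1-\norm{\xi'-\xi}^2/4)^\ell$. By the standard covering
bound, a cap of Euclidean radius $\gamma/2$ has normalized measure at least
$(1+4/\gamma)^{-k}$. Hence the probability $\beta$ of
$\norm{\xi'-\xi}>\gamma$ satisfies
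\begin{align*}
 \beta&\le(1+4/\gamma)^k
 \Bigl(\frac{1-\gamma^2/4}{1-\gamma^2/16}\Bigr)^{\ell}\\
 &\le\lambda^{3k}e^{-3\ell/(4\lambda^4)}
 \le\lambda^{3k}(2+K)^{-\lambda/2}.
\end{align*}
Since $3k+1\le\sqrt\lambda/10$ and $\lambda\le2^{\sqrt\lambda}$, it follows
that $\beta(2+\lambda K)\le\lambda^{3k+1}2^{1-\lambda/2}<1$. By
\eqref{eq:sign},
\[
 \epsilon_{ab}\widetilde R(\xi_a,\eta_b)
 \ge(1-2\beta)\frac2\lambda-2\beta K>0 .
\]

\emph{Smoothing bounds the rank.}
The $j$th term of $R$ depends on $\xi$ only through an orthogonal projection
$P_j\xi$ of rank at most $s$, and $P_j$ does not depend on $\eta$. For each
$\eta$, the smoothed term is a polynomial of degree at most $\ell$ in $\xi$.
On the sphere, it is invariant under the orthogonal group of $\ker P_j$.
Averaging over this group expresses it through $P_j\xi$ and
$\norm{\xi-P_j\xi}^2=1-\norm{P_j\xi}^2$. It is thus a polynomial of degree at
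most $\ell$ in $P_j\xi$. These polynomials form a space of dimension at most
$(\ell+1)^s$. The matrix $(\widetilde R(\xi_a,\eta_b))$ therefore has rank at
most $m(\ell+1)^s$. Hence $m(\ell+1)^s\ge Q^{(k-5)/2}$, which proves the
theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:quintic}}
\label{app:quintic}

\begin{proof}
Use the time $d\tau=V_4\,dt$. By \eqref{eq:quintic} and \eqref{eq:sos}, the
direction is $u(\tau)=e^{i\tau}u(0)$ and $\frac{d}{d\tau}\log V_4=-4\mu$.
Every $\tau\ge0$ is reached in finite time. Put $g(y)=\log(1+\lambda^2y^2)$, so
that $\log V_4=g(\im\zeta)$ on the sphere. Assumption~\ref{ass:parameters}
gives $11\le g(1)\le\sqrt\lambda/10$.

1) On the sphere, $V_4=1+4\lambda^2(\sum_j\re z_j\im z_j)^2$. This is a sum of
$k^2$ polynomials of degree four, each in at most four variables. By
Lemma~\ref{lem:poly}, it is a $C^1$ limit of tanh networks $N$ of width at most
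$\binom84k^2=70k^2$. Positivity and strict decrease on the compact sphere
persist for accurate approximations, and homogeneity extends them to all
$z\ne0$.

2) Let \eqref{eq:anchor} be admissible, and put
$\Gamma(u)=\frac4pN(u)-\log V_4(u)$. Then
$\frac4p\log V(z)=\log V_4(z)+\Gamma(u)$. Lemma~\ref{lem:scaling} gives
$\Gamma(e^{i\tau}u)-\Gamma(u)\le4\mu\tau$ for all $\tau\ge0$. Apply this at $u$
with $\tau=\pi/4$ and at $e^{i\pi/4}u$ with $\tau=7\pi/4$ to obtain
\[
 |\Gamma(u)-\Gamma(e^{i\pi/4}u)|\le7\pi\mu<1/(4\lambda).
\]
Take $u=(\xi+i\eta)/\sqrt2$. Then $\zeta=i\omega$ at $u$, and $\zeta=-\omega$
at $e^{i\pi/4}u$. The function $R=\frac4p[N(u)-N(e^{i\pi/4}u)]$ has $2m$ terms
in the sense of Lemma~\ref{lem:correlation} and satisfies
\begin{equation}
 |R-g(\omega)|\le1/(4\lambda),\qquad |R|\le\sqrt\lambda/2 .
 \label{eq:logapprox}
\end{equation}

We next estimate $\E[g(\omega)e^{i\lambda\omega}]$. The density of $\omega$ is
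$c\rho$, where $\rho(y)=(1-y^2)_+^{(k-3)/2}\in C^2(\R)$ and $c\ge1/2$. On
$[-1,1]$,
\[
 0\le1-\rho\le ky^2/2,\qquad|\rho'|\le k|y|,\qquad\rho''\ge-k .
\]
Because $\int\rho''=0$, the last bound gives $\int|\rho''|\le4k$. Moreover,
$|g'|\le2/|y|$ and $|g''|\le2/y^2$. The difference $(g\rho)''-g''$ equals
$g''(\rho-1)+2g'\rho'+g\rho''$, so its norm in $L^1(\R)$ is at most
\[
 (2k+4)+8k+4kg(1)\le5kg(1)\le\lambda/80 .
\]
A residue calculation gives
\[
 \int_\R g''(y)e^{i\lambda y}dy
 =2\lambda\int_\R\frac{(1-t^2)e^{it}}{(1+t^2)^2}\,dt
 =\frac{2\pi\lambda}{e}.
\]
Integrating by parts twice, we find
\[
 \bigl|\E[g(\omega)e^{i\lambda\omega}]\bigr|
 \ge\frac{c}{\lambda^2}\Bigl(\frac{2\pi\lambda}e-\frac\lambda{80}\Bigr)
 \ge\frac1\lambda .
\]
By \eqref{eq:logapprox}, $|\E[Re^{i\lambda\omega}]|\ge3/(4\lambda)$.
Lemma~\ref{lem:correlation} now yields
\[
 \frac{9}{16\lambda^2}\le2m\Bigl(\frac k\lambda\Bigr)^{k-2}\frac\lambda4 .
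\]
Thus $m\ge\lambda^{-3}(\lambda/k)^{k-2}\ge(\lambda/k)^{k-8}$.

3) Choose an even integer $\ell\in[3\lambda\log\lambda,4\lambda\log\lambda]$.
Let $C_\ell$ be the Chebyshev polynomial of the first kind of degree $\ell$.
The number $C_\ell(i/\lambda)=C_\ell(-i/\lambda)$ is real, and
\[
 |C_\ell(i/\lambda)|\ge\tfrac12(1+1/\lambda)^\ell\ge100\lambda^2 .
\]
Define $P$ by $P(0)=0$ and
\[
 P'(y)=\frac{2\lambda^2y}{1+\lambda^2y^2}
 \Bigl(1-\frac{C_\ell(y)}{C_\ell(i/\lambda)}\Bigr).
\]
The second factor vanishes at both poles of the first, so $P$ is a real
polynomial of degree $\ell$. The first factor is $g'$, and $|g'|\le\lambda$.
Hence $|P'-g'|\le\mu$ on $[-1,1]$. Along the angular flow,
$\frac{d}{d\tau}\im\zeta=2\re\zeta\in[-2,2]$. Therefore
\[
 \frac{d}{d\tau}\log\bigl(r^4e^{P(\im\zeta(u))}\bigr)\le-4\mu+2\mu<0 .
\]
On the sphere, $\im\zeta=\norm{\re z+\im z}^2-1$. So $P(\im\zeta)$ agrees there
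with a polynomial of degree $2\ell$ in $k$ linear forms.
Lemma~\ref{lem:poly} and \eqref{eq:perturb} give a strict tanh anchor of width
at most $(9e\lambda\log(\lambda)/k)^k$, and $9e<25$.

The final assertion follows from 2), 3), and $\lambda/k\ge\sqrt\lambda$.
\end{proof}

\end{document}
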